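# Total variation distance is equivalent to approximate counting for spin systems with external fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Liu and Yang reduced the relative-error approximation of the total variation distance between two hardcore or Ising models to sampling and approximate counting, assuming a lower bound on conditional marginals. We determine the relation between these tasks for every class of spin systems that is specified by its interactions and allows all external fields. The number of spins and the arity are arbitrary, hard constraints are permitted, and nothing is assumed about degrees or marginals. As usual, each computational problem uses a fixed finite set of interactions and fields. In every such class, approximating the total variation distance is polynomial-time equivalent to approximating the partition function. For pairwise interactions, the problem therefore has an FPRAS, is #BIS-equivalent, or is #SAT-equivalent.

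The main step is a reduction for ferromagnetic systems, which also handles arbitrary input weights in quasi-polynomial time. It rests on a new Schwartz–Zippel lemma that holds for every log-supermodular distribution.

## 1 Introduction

The total variation distance (TV-distance) between distributions $\mu$ and $\nu$ on a finite set $\Omega$ is
$$d_{\rm TV}(\mu,\nu)=\frac12\sum_{\sigma\in\Omega}|\mu(\sigma)-\nu(\sigma)|.$$
For succinctly described distributions, this sum has exponentially many terms and may be exponentially small. Exact evaluation is #P-complete already for product distributions [BGM+23]. Relative-error approximation is tractable for product distributions [FGJW23, FLL24] and for Bayesian networks of bounded treewidth [BGM+24]. In these models, probabilities can be computed exactly.

For most spin systems, probabilities can at best be approximated. Feng, Liu and Yang [FLY25] asked whether that is enough:

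> *Is approximating the TV-distance between spin systems any harder than sampling and approximate counting?*

They gave a reduction for hardcore and Ising models whose nonzero conditional marginals are bounded below. They also gave an FPRAS for the hardcore model in the uniqueness regime. Both results use the fact that, under these assumptions, close distributions have close parameters.

This fact is false in general. Take a ferromagnetic Ising model with a constant coupling, in which $u$ and $v$ are joined by $n$ paths of length two. Put a unit field on $u$ to get $\mu$, and move it to $v$ to get $\nu$. The parameters differ by a constant, but $\mu(\sigma)=\nu(\sigma)$ unless $\sigma_u\ne\sigma_v$, an event of probability $e^{-\Theta(n)}$. A general algorithm has to locate the rare events on which such cancellations fail. We show how to do so, with the following results.

- For every class of interactions that includes all external fields, approximating the TV-distance is equivalent to approximating the partition function.
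- For two ferromagnetic systems, it suffices to approximate the partition functions of the two inputs under pinnings.
- Under any log-supermodular distribution, the event that a low-degree polynomial is nonzero can be rare only for local reasons.

### 1.1 Approximating the TV-distance between general spin systems

Fix constants $q\ge2$ and $k\ge1$. A *spin system* on a set $V$ of $n\ge 2$ vertices is a list of *factors* $(U,\phi)$. Here $U$ is a tuple of at most $k$ vertices and $\phi:[q]^{|U|}\to\mathbb Q_{\ge0}$. The weight function, partition function and Gibbs distribution are
$$w(\sigma)=\prod_{(U,\phi)}\phi(\sigma_U),\qquad Z=\sum_{\sigma\in[q]^V}w(\sigma),\qquad \mu(\sigma)=\frac{w(\sigma)}Z.$$
A *pinning* $\tau$ assigns spins to a subset of $V$, whose size is denoted by $|\tau|$. Let $Z^\tau$ be the total weight of its extensions. If $Z^\tau>0$, then $\tau$ is *feasible* and $\mu^\tau$ denotes the conditional distribution on $[q]^V$. Otherwise we put $\mu^\tau=0$.

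A *language* $\mathcal F$ is a set of functions $[q]^j\to\mathbb Q_{\ge0}$ of any arities. It is *conservative* if it contains every unary function, that is, every external field. For a finite language $\mathcal G$, let $\#\mathrm{CSP}(\mathcal G)$ be the problem of approximating $Z$ for systems with factors from $\mathcal G$.

**Problem 1** ($\mathrm{TV}(\mathcal G)$).

- *Input:* two spin systems on $V$ with factors from $\mathcal G$ and positive partition functions, defining $\mu$ and $\nu$, and an error bound $0<\varepsilon<1$.
- *Output:* a number $\hat d$ with $|\hat d-d_{\rm TV}(\mu,\nu)|\le\varepsilon\, d_{\rm TV}(\mu,\nu)$.

The two systems may have different graphs and different supports. We write $\le_{\rm AP}$ for randomized polynomial-time approximation-preserving reductions [DGGJ04].

**Theorem 2** (general result). *Let $\mathcal F$ be a conservative language. For every finite $\mathcal G\subset\mathcal F$ there is a finite $\mathcal G'\subset\mathcal F$ such that*
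$$\mathrm{TV}(\mathcal G)\le_{\rm AP}\#\mathrm{CSP}(\mathcal G')\qquad\text{and}\qquad \#\mathrm{CSP}(\mathcal G)\le_{\rm AP}\mathrm{TV}(\mathcal G').$$

Chen, Dyer, Goldberg, Jerrum, Lu, McQuillan and Richerby [CDG+15] classified these counting problems. Let $\langle\mathcal F\rangle$ consist of the functions obtained by multiplying factors from $\mathcal F$ and summing out some vertices. They call $\mathcal F$ *weakly log-supermodular* if every binary $F\in\langle\mathcal F\rangle$ and all $a,b\in[q]$ satisfy
$$F(a,a)F(b,b)\ge F(a,b)F(b,a)\qquad\text{or}\qquad F(a,a)=F(b,b)=0.$$
They call it *weakly log-modular* if, for all such $F,a,b$, the two products are equal, or $F(a,a)=F(b,b)=0$, or $F(a,b)=F(b,a)=0$. Let #BIS denote the problem of counting independent sets in bipartite graphs. Theorem 2 and [CDG+15, Theorem 6] give the following classification.

**Corollary 3.** *Let $\mathcal F$ be conservative, and let $\mathcal G$ range over its finite subsets.*

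1. *If $\mathcal F$ is weakly log-modular, every $\mathrm{TV}(\mathcal G)$ has an FPRAS.*
2. *If $\mathcal F$ is weakly log-supermodular but not weakly log-modular, some $\mathrm{TV}(\mathcal G)$ is #BIS-hard, and each one reduces to a Boolean log-supermodular #CSP. If all arities are at most two, each one reduces to #BIS.*
3. *Otherwise, some $\mathrm{TV}(\mathcal G)$ is #SAT-hard, and each one reduces to #SAT.*

The difficult part is the upper bound in the second case, which comes from the next result.

### 1.2 Approximating the TV-distance between ferromagnetic systems

A function $w\ge0$ on a lattice is *log-supermodular* if $w(x)w(y)\le w(x\wedge y)w(x\vee y)$ for all $x,y$.

**Condition 4** (ferromagnetic system). There is a total order of $[q]$ for each vertex such that the weight function is log-supermodular with respect to coordinatewise minimum and maximum.

Examples are ferromagnetic Ising models with fields of both signs and hardcore models on bipartite graphs. The algorithm does not need to know the orders, and they may differ between the two inputs.

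**Definition 5** (conditional counting oracle). Given a pinning $\tau$ and $\delta>0$, the oracle returns a number in $[(1-\delta)Z^\tau,(1+\delta)Z^\tau]$ with probability at least $0.99$.

**Theorem 6** (ferromagnetic systems). *Suppose two spin systems on $V$ with positive partition functions satisfy Condition 4 and have conditional counting oracles. Let $N$ be $n$ plus the total number of factors, and let $r\ge1$ be the number of distinct positive values taken by the factors. There is a randomized algorithm that approximates $d_{\rm TV}(\mu,\nu)$ with relative error $\varepsilon$, with probability at least $3/4$. Its running time, number of queries and inverse query accuracy are polynomial in the input length, $1/\varepsilon$ and*
$$Q=\min\left\{N^{O(r)},\ 2^{O(\log^{k+1}n)}\right\}.$$
*The implied constants depend only on $q$ and $k$.*

The $r$ values are part of the input and may be exponentially large, small or close together. A pinned ferromagnetic Ising model is again a ferromagnetic Ising model with local fields, and approximating its partition function reduces to #BIS [GJ07]. This gives the following consequence.

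**Corollary 7.** *Approximating the TV-distance between two ferromagnetic Ising models with arbitrary local fields reduces to #BIS. The reduction takes polynomial time if the number of distinct parameter values is bounded, and quasi-polynomial time in general.*

### 1.3 A Schwartz–Zippel lemma for log-supermodular distributions

Let $I$ be a finite set and $\Gamma$ an abelian group. A *polynomial of degree at most $k$* is a function
$$f(x)=\sum_{S\subseteq x,\ |S|\le k}\hat f(S),\qquad x\subseteq I,$$
with coefficients $\hat f(S)\in\Gamma$. A *seminorm* is a map $\|\cdot\|:\Gamma\to\mathbb R_{\ge0}$ with $\|0\|=0$, $\|-a\|=\|a\|$ and $\|a+b\|\le\|a\|+\|b\|$.

For a distribution $\mu$ on subsets of $I$, let $\mu[x_R]$ be the probability that $y\sim\mu$ satisfies $y\cap R=x\cap R$. For a parameter $M\ge\max\{2,|I|\}$, define
$$\psi(x)=\min_{R\subseteq I}M^{|R|}\,\mu[x_R].$$
Thus $\psi(x)$ is small when $x$ contains a pattern that is unlikely relative to its size. Throughout, $\log$ has base two.

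**Theorem 8** (anti-concentration). *For every $k\ge1$ there is a constant $C$ with the following property. Let $\mu$ be a log-supermodular distribution on subsets of $I$, let $f$ have degree at most $k$, and let $\mu(x)>0$.*

1. *If $f(x)\ne0$, then $\mu(f\ne0)\ge M^{-C}\psi(x)$.*
2. *For every seminorm, $\mathbf E_\mu\|f\|\ge M^{-C\log^kM}\,\psi(x)\,\|f(x)\|$.*

For the uniform distribution, $\psi\equiv1$, and part 1 is a weak form of the usual Schwartz–Zippel lemma. In general $\psi(x)$ can be exponentially small, so the algorithm needs it to appear to the first power.

Log-supermodularity cannot be dropped. Let $\mu$ be uniform on all sets of even size together with one set $x$ of odd size, and let $f(y)=|y|\bmod 2$. Then $\psi(x)=1$, while $\mu(f\neq0)<2^{1-|I|}$.

The theorem also applies to constrained counting.

**Corollary 9.** *Let $\mu$ satisfy Condition 4, with arbitrary rational weights. Let $f$ be an explicitly given sum of functions of at most $k$ spins, with values in $\mathbb Z$ or $\mathbb Z/t\mathbb Z$. Given a conditional counting oracle, $\mu(f\ne0)$ can be approximated with relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

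For example, imposing a parity constraint on a ferromagnetic Ising model keeps its partition function #BIS-easy, however unlikely the constraint is.

### 1.4 Related work and open problems

The closest work is [FLY25]. It was extended to other $f$-divergences by Feng and Fu [FF25], and Li and Yang [LY26] gave deterministic algorithms in several bounded-degree regimes. Both papers rely on a lower bound for the distance in terms of the parameters. Bhattacharyya, Cormode, Fu and Meel [BCFM26] used Lewis weights to handle mixtures of product distributions and structured probabilistic circuits, where exact inference is available. We know of no earlier reduction that covers general ferromagnetic systems. Our hardness proofs use the pinning argument of [BGM+25], in the form given in [FLY25].

Corollary 9 is a counting analogue of submodular minimization under parity and congruency constraints [GLS88, GR95, NSZ19]. Enumerating small pinnings and analyzing them through an intersection-closed family follows Nägele, Sudakov and Zenklusen [NSZ19]. Their arguments concern minimizers, whereas we must control the total weight of exponentially many configurations. The extremal pinning in Section 3 is chosen as in spreadness arguments [ALWZ21]. Lemma 12 is a version of the partial identification argument of Wigderson and Yehudayoff [WY16]. The estimator is self-normalized importance sampling, analyzed in the manner of sensitivity sampling [LS10].

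We leave three questions open. First, we have not obtained polynomial time in Theorem 6 for unboundedly many distinct weights. A polynomial bound in Theorem 8(2) would give it. Second, Theorem 2 does not classify non-conservative languages or bounded-degree instances. Third, our exponent $C$ grows exponentially with $k$, and we do not know its true order.

## 2 Algorithm overview

Write $d=d_{\rm TV}(\mu,\nu)$, and let $w_\mu,w_\nu$ and $Z_\mu,Z_\nu$ be the weight and partition functions of the inputs.

### 2.1 Warm-up: sampling where the distributions differ

Suppose we can sample from, and approximately evaluate, a distribution $\pi$ with
$$\mu+\nu\le K\pi\qquad\text{and}\qquad|\mu-\nu|\le Kd\,\pi.$$
Draw $O(K/\varepsilon^2)$ samples. Weight them once by $w_\mu/\pi$ and once by $w_\nu/\pi$, and normalize each set of weights. The TV-distance between the two resulting distributions approximates $d$. An error in evaluating $\pi$ multiplies both weights of a sample by the same factor, so inverse-polynomial accuracy suffices even when $d$ is exponentially small.

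For ferromagnetic systems, we take $\pi$ to be the average of $\mu^\tau$ and $\nu^\tau$ over all small feasible pinnings $\tau$. Apart from hard constraints, $\ln(\nu/\mu)$ is a polynomial of degree $k$. Theorem 8 says that a configuration on which this polynomial is much larger than $d$ contains an unlikely pattern. Pinning that pattern increases the probability of the configuration by the required factor.

### 2.2 Proving the anti-concentration inequality

**Basic case without rare patterns.** Suppose $f$ is linear with nonzero coefficients, and that no coordinate is nearly constant or nearly equal to another. It suffices to find a coordinate that can be flipped on its own with inverse-polynomial probability. Some coordinates cannot, such as the center of a large star.

We consider pairs of sets $y\subsetneq y'$. Intersecting both with a third set $z$, or taking unions with $z$, gives two pairs whose differences partition $y'\setminus y$. The four functions theorem bounds the *product* of the weights of the two new families of pairs. Hence the better family has at least the square root of the old weight, up to a polynomial factor. The square root keeps the losses from accumulating, and we can continue until the difference is a single coordinate. Induction on the degree handles general $f$.

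**General case containing rare patterns.** We pin the most unlikely pattern in $x$. By symmetry, at least half of its entries are ones. We keep its zeros and use Möbius inversion to replace all its ones by at most $k$ pins. The basic case applies under this new pinning. Releasing the other pins gains the factor $M^{|R|}$ in the definition of $\psi$.

**Organization of the paper.** Section 3 proves Theorem 8. Section 4 analyzes the estimator. Section 5 proves Theorem 6, Corollary 9 and the first reduction in Theorem 2. Section 6 proves the second reduction.

## 3 Polynomials under log-supermodular distributions

We prove both parts of Theorem 8 together. The *discrete seminorm* is $\|a\|=\mathbf 1[a\ne0]$. Put $L=1$ for this seminorm and $L=1+\log M$ otherwise. Both parts follow from
$$\psi(x)\,\|f(x)\|\le M^{O(L^k)}\,\mathbf E_\mu\|f\|.\tag{1}$$
In this section, implied constants depend only on $k$, and every ground set has size at most $M$. The random set is denoted by $y$, and $y+i$ means $y\cup\{i\}$.

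**Proposition 10** (a case of the four functions theorem [AD78]). *Let $\omega$ be log-supermodular on a finite distributive lattice. For any subsets $\mathcal X,\mathcal Y$ of the lattice,*
$$\omega(\mathcal X)\,\omega(\mathcal Y)\le\omega(\mathcal X\wedge\mathcal Y)\,\omega(\mathcal X\vee\mathcal Y).$$
*Here $\omega(\mathcal X)$ is the total weight of $\mathcal X$, and $\mathcal X\wedge\mathcal Y$ and $\mathcal X\vee\mathcal Y$ are the sets of pairwise meets and joins.*

Applying this to the fibres of a projection shows that marginals of log-supermodular distributions are log-supermodular. Conditioning on a sublattice and complementing all sets also preserve log-supermodularity. Now let $A\subseteq A'$ and $j\notin A'$, with $\mu(y\supseteq A')>0$. Taking $\mathcal X=\{y\supseteq A',\,j\notin y\}$ and $\mathcal Y=\{y\supseteq A\}$ gives
$$\mu(j\notin y\mid y\supseteq A)\ge\mu(j\notin y\mid y\supseteq A').\tag{2}$$

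The proof of (1) uses two lemmas, which are proved in Sections 3.1 and 3.2.

**Lemma 11** (value at the empty set). *Let $\mu$ be log-supermodular, and suppose $\mu(j\notin y)\ge\eta$ for every $j$, where $0<\eta\le1$. Every $f$ of degree at most $k$ satisfies*
$$\|f(\varnothing)\|\le(M/\eta)^{O(L^k)}\,\mathbf E_\mu\|f\|.$$

**Lemma 12** (inversion). *Let $\mathcal C$ be a finite intersection-closed family of sets, let $\mathcal B\subseteq\mathcal C$ have size $s\ge1$, and let $g:\mathcal B\to\Gamma$. Put $G(A)=\sum_{B\in\mathcal B,\,B\subseteq A}g(B)$. Then*
$$\max_{B\in\mathcal B}\|g(B)\|\le\kappa(s)\max_{A\in\mathcal C}\|G(A)\|,$$
*where $\kappa(s)=1$ for the discrete seminorm and $\kappa(s)=(2s)^{\log s}$ in general.*

*Proof of Theorem 8.* Choose $R$ to minimize $M^{2|R|}\mu[x_R]$. Put $R_1=R\cap x$ and $R_0=R\setminus x$. Complementing all sets preserves degrees and $\psi$, so we may assume $|R_1|\ge|R_0|$. Let $\rho$ be $\mu$ conditioned on $y\cap R_0=\varnothing$.

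Call $S$ *small* if $S\subseteq x$ and $|S|\le k$. For small $S$ and $j\notin x$, inequality (2) and the choice of $R$ give
$$\rho(j\notin y\mid y\supseteq S)\ge\rho(j\notin y\mid y\supseteq S\cup R_1)\ge\frac{\mu[x_{R\cup S\cup\{j\}}]}{\mu[x_R]}\ge M^{-2k-2}.\tag{3}$$
Comparing $R$ with $S\cup R_0$, and using $2|R_1|\ge|R|$, we also get
$$\mu[x_{S\cup R_0}]\ge M^{2|R_1|-2k}\mu[x_R]\ge M^{-2k}\psi(x).\tag{4}$$

Set $\eta=M^{-2k-4}$. Call a set $A\subseteq x$ *closed* if
$$\rho(j\notin y\mid y\supseteq A)\ge\eta\qquad\text{for all }j\in I\setminus A.$$
The conditioning is valid because $\rho(x)>0$. By (2), the intersection of two closed sets is closed.

We claim that every small $S$ lies in a closed set $A$ with $\rho(y\supseteq A\mid y\supseteq S)\ge1/2$. Start from $A=S$ and maintain the invariants
$$A\subseteq x,\qquad\rho(y\not\supseteq A\mid y\supseteq S)\le|A\setminus S|\,\eta.$$
If $A$ is not closed, pick $j\notin A$ with $\rho(j\notin y\mid y\supseteq A)<\eta$. Then $A+j$ satisfies the second invariant. In particular,
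$$\rho(j\notin y\mid y\supseteq S)\le M\eta<M^{-2k-2},$$
so (3) forces $j\in x$. We may therefore replace $A$ by $A+j$. The process ends at a closed set, and $M\eta\le1/2$ proves the claim.

For small $S$, let $\mathrm{cl}(S)$ be the least closed set containing $S$. Let $\mathcal B$ be the family of these closures, so that $s=|\mathcal B|\le(M+1)^k$. Let $\mathcal C$ consist of the closed sets contained in some member of $\mathcal B$. This family is intersection-closed. By the claim and (4), every $A\in\mathcal C$ satisfies
$$\mu[x_{A\cup R_0}]\ge\tfrac12M^{-2k}\psi(x).$$
Apply Lemma 11 on the ground set $I\setminus A$, to the distribution $\rho(\cdot\mid y\supseteq A)$ and the polynomial $z\mapsto f(A\cup z)$. The expectation of $\|f\|$ under this distribution is at most $\mathbf E_\mu\|f\|/\mu[x_{A\cup R_0}]$. Hence
$$\psi(x)\,\|f(A)\|\le M^{O(L^k)}\,\mathbf E_\mu\|f\|\qquad\text{for all }A\in\mathcal C.\tag{5}$$

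Finally, let $g(B)$ be the sum of $\hat f(S)$ over small $S$ with $\mathrm{cl}(S)=B$. A closed set contains a small set $S$ exactly when it contains $\mathrm{cl}(S)$. Thus $f(A)=G(A)$ for $A\in\mathcal C$, and $f(x)=\sum_{B\in\mathcal B}g(B)$. Lemma 12 gives
$$\|f(x)\|\le s\,\kappa(s)\max_{A\in\mathcal C}\|f(A)\|.$$
Since $s\,\kappa(s)=M^{O(L)}$, inequality (1) follows from (5). ∎

### 3.1 The value at the empty set (Proof of Lemma 11)

The *basic events* are $\{i\in y\}$, $\{j\notin y\}$, and $\{i\in y,\,j\notin y\}$ for $i\ne j$. A distribution is *$\eta$-regular* if every basic event has probability either $0$ or at least $\eta$. It is *reduced* if no coordinate is almost surely constant and no two coordinates are almost surely equal.

**Lemma 13** (regular distributions). *Let $\mu$ be log-supermodular and $\eta$-regular, where $0<\eta\le1$. If $f$ has degree at most $k$, where $k\ge0$, and $\mu(x)>0$, then*
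$$\|f(x)\|\le(M/\eta)^{O(L^k)}\,\mathbf E_\mu\|f\|.$$

*Proof of Lemma 11.* Put $\eta'=\eta/(4M^2)$, and let $\mathcal L$ initially be the support of $\mu$. While some basic event $E$ has $0<\mu(E\cap\mathcal L)<\eta'$, remove $E$ from $\mathcal L$. The complement of a basic event is a sublattice, so $\mathcal L$ remains a sublattice.

Each basic event is removed at most once, and there are at most $2M^2$ of them. So the total mass removed is at most $\eta/2$. The distribution $\mu(\cdot\mid\mathcal L)$ is therefore log-supermodular, $\eta'$-regular and bounded by $2\mu$. For each $j$, some member of $\mathcal L$ still omits $j$. Intersecting these members shows that $\varnothing\in\mathcal L$. Now apply Lemma 13 to $\mu(\cdot\mid\mathcal L)$ with $x=\varnothing$. ∎

To prove Lemma 13, we need two facts about flipping one coordinate. For a distribution $\mu$ on subsets of $U$ and $i\in U$, define
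$$W_i=\sum_{y\subseteq U\setminus\{i\}}\sqrt{\mu(y)\mu(y+i)}.$$
The Cauchy–Schwarz inequality gives $W_i\le1$.

**Lemma 14** (many coordinates can be flipped). *Let $\mu$ be log-supermodular, $\eta$-regular and reduced, on a nonempty ground set $U$. Then*
$$\prod_{i\in U}W_i\ge\left(\frac{\eta^2}{2M^3}\right)^{|U|}.$$
*In particular, at least half of the coordinates satisfy $W_i\ge(\eta/M)^8$.*

**Lemma 15** (regularity after a flip). *Let $\mu$ be log-supermodular and $\eta$-regular, and let $W_i>0$. Then $\mu'(y)=\sqrt{\mu(y)\mu(y+i)}/W_i$ is a log-supermodular, $\eta^3$-regular distribution on subsets of $U\setminus\{i\}$.*

*Proof of Lemma 13.* We use induction on $k$. The case $k=0$ is trivial, so let $k\geq1$. Substitute the values of constant coordinates, and identify coordinates that are almost surely equal. This preserves the hypotheses, so we may assume that $\mu$ is reduced.

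Write $j\preceq i$ if every set in the support that contains $i$ also contains $j$. This is a partial order. By Birkhoff's representation theorem, the support consists of all its down-sets. A down-set contains $S$ exactly when it contains the maximal elements of $S$. We may therefore rewrite $f$, without changing it on the support, so that $\hat f(S)\ne0$ only for antichains $S$.

Let $U$ be the union of the sets with nonzero coefficients. If $U$ is empty, then $f$ is constant and we are done. Otherwise consider the marginal $\mu_U$. It is log-supermodular, $\eta$-regular and reduced, and its support consists of the down-sets of $U$. Define $W_i$ and $\mu'$ from $\mu_U$, and call $i$ *good* if $W_i\ge(\eta/M)^8$. By Lemma 14, at least half of $U$ is good.

Fix a good $i$ and let $f'(y)=f(y+i)-f(y)$, a polynomial of degree at most $k-1$. The map $\|\cdot\|^{1/2}$ is a seminorm, and it is discrete if $\|\cdot\|$ is. By Cauchy–Schwarz,
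$$W_i\,\mathbf E_{\mu'}\|f'\|^{1/2}\le\sum_y\sqrt{\mu_U(y)\mu_U(y+i)}\left(\|f(y)\|^{1/2}+\|f(y+i)\|^{1/2}\right)\le2\sqrt{\mathbf E_\mu\|f\|}.$$
Lemma 15 lets us apply the induction hypothesis to $\mu'$, $f'$ and $\|\cdot\|^{1/2}$. Squaring the result gives
$$\|f'(y)\|\le(M/\eta)^{O(L^{k-1})}\,\mathbf E_\mu\|f\|\qquad\text{whenever }\mu'(y)>0.$$

Let $S\subseteq U$ be an antichain with $i\in S$ and $|S|\le k$, and let $D$ be the down-set of $U$ that it generates. The only antichain between $S$ and $D$ is $S$ itself. Therefore
$$\hat f(S)=\sum_{T\subseteq S}(-1)^{|T|}f(D\setminus T)=\sum_{T\subseteq S\setminus\{i\}}(-1)^{|T|}f'\big(D\setminus(T+i)\big).$$
Each $D\setminus T$ with $T\subseteq S$ is a down-set, so all arguments of $f'$ lie in the support of $\mu'$. Summing over the at most $(M+1)^k$ monomials, we obtain
$$\sum_{S\text{ containing a good coordinate}}\|\hat f(S)\|\le\beta\,\mathbf E_\mu\|f\|,\qquad\beta=(M/\eta)^{O(L^{k-1})}.\tag{6}$$

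For the discrete seminorm, the left side is at least $1$ by the definition of $U$. Since $\|f(x)\|\le1$, this completes that case.

For a general seminorm, let $f_1$ be obtained from $f$ by deleting the monomials counted in (6). Then $f_1$ involves at most $|U|/2$ coordinates, and
$$\|f(x)\|\le\|f_1(x)\|+\beta\,\mathbf E_\mu\|f\|,\qquad\mathbf E_\mu\|f_1\|\le(1+\beta)\,\mathbf E_\mu\|f\|.$$
Repeat the argument with $f_1$. After at most $L$ rounds the remaining polynomial is constant. Adding the bounds gives $\|f(x)\|\le2(1+\beta)^L\,\mathbf E_\mu\|f\|$, as required. ∎

**Proofs of the two flipping lemmas.** Let $\mathcal P=\{(y,y'):y\subseteq y'\subseteq U\}$, a distributive lattice under componentwise intersection and union. Call $y'\setminus y$ the *difference* of a pair, and call the pair *diagonal* if $y=y'$. For positive numbers $(\lambda_i)_{i\in U}$, define
$$\omega(y,y')=\sqrt{\mu(y)\mu(y')}\prod_{i\in y'\setminus y}\lambda_i.$$
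The last product equals $\prod_{i\in y'}\lambda_i\big/\prod_{i\in y}\lambda_i$, so $\omega$ is log-supermodular on $\mathcal P$. Also $\omega(y,y)=\mu(y)$, so the diagonal pairs have total weight $1$.

*Proof of Lemma 14.* Choose any positive $\lambda_i$ with $\lambda_iW_i\le\eta/(2M^3)$. Let $m_t$ be the total weight of the pairs whose difference has size between $1$ and $t$. Then
$$m_1=\sum_i\lambda_iW_i\le\frac{\eta}{2M^2}.$$

Fix $t\ge2$ and distinct $i,j\in U$. Since $\mu$ is reduced and regular, we may name them so that $\mu(i\in y,\,j\notin y)\ge\eta$. Let $\mathcal X$ consist of the pairs whose difference contains $i$ and $j$ and has size at most $t$. Let $\mathcal Y=\{(z,z):i\in z,\ j\notin z\}$.

Consider a pair in $\mathcal X$ with difference $D$. Its meet and join with $(z,z)\in\mathcal Y$ have differences $D\cap z$ and $D\setminus z$. Both are nonempty proper subsets of $D$. Proposition 10 therefore gives $\eta\,\omega(\mathcal X)\le m_{t-1}^2$. Summing over unordered pairs $\{i,j\}$,
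$$m_t\le m_1+\frac{M^2}{2\eta}\,m_{t-1}^2.$$
By induction, $m_t\le\eta/M^2\le1$ for every $t$.

By (2), $\mu(U)\ge\prod_i\mu(i\in y)\ge\eta^{|U|}$. By complementation, also $\mu(\varnothing)\ge\eta^{|U|}$. Hence
$$\eta^{|U|}\prod_i\lambda_i\le\omega(\varnothing,U)\le m_{|U|}\le1.$$
No $W_i$ is zero, since otherwise $\lambda_i$ could be arbitrarily large. Taking $\lambda_i=\eta/(2M^3W_i)$ proves the product bound. As every $W_i$ is at most $1$, at least half of them are at least $(\eta^2/(2M^3))^2\ge(\eta/M)^8$. ∎

*Proof of Lemma 15.* Products and square roots preserve log-supermodularity, so only regularity needs proof. Take all $\lambda_j=1$. A basic event for $\mu'$ has the form
$$E=\{J\subseteq y,\ J'\cap y=\varnothing\},$$
where $J,J'\subseteq U\setminus\{i\}$ are disjoint and each has size at most one. Let $\mathcal E(J,J')$ be the set of pairs $(y,y+i)$ with $i\notin y$ and $y\in E$. Then $\omega(\mathcal E(J,J'))=W_i\,\mu'(E)$.

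Suppose $\mu'(E)>0$. Some $z\in E$ with $i\notin z$ then has both $z$ and $z+i$ in the support of $\mu$. By regularity, each of the events
$$\{J\subseteq y,\ i\notin y\},\qquad\{J\subseteq y,\ J'\cap y=\varnothing\},\qquad\{i\in y,\ J'\cap y=\varnothing\}$$
has $\mu$-probability at least $\eta$. Proposition 10, applied to the last two, shows that $F=\{J+i\subseteq y,\ J'\cap y=\varnothing\}$ has probability at least $\eta^2$.

Apply Proposition 10 to $\mathcal E(\varnothing,\varnothing)$ and the diagonal pairs from the first of the three events. The joins lie in $\mathcal E(J,\varnothing)$ and the meets are diagonal. Hence $\omega(\mathcal E(J,\varnothing))\ge\eta W_i$.

Apply it again to $\mathcal E(J,\varnothing)$ and the diagonal pairs from $F$. Now the meets lie in $\mathcal E(J,J')$ and the joins are diagonal. Hence $\omega(\mathcal E(J,J'))\ge\eta^3W_i$, which means $\mu'(E)\ge\eta^3$. ∎

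### 3.2 Inversion on an intersection-closed family (Proof of Lemma 12)

For the discrete seminorm, suppose $g$ is not identically zero. An inclusion-minimal $B$ with $g(B)\ne0$ has $G(B)=g(B)\ne0$, which proves the claim.

For a general seminorm, we use induction on $s$. The case $s=1$ is immediate. Let $s\ge2$ and $b=\max_{A\in\mathcal C}\|G(A)\|$. Each $B_0\in\mathcal B$ splits $\mathcal B$ into the members contained in $B_0$ and the rest. The analogues of $G$ for these two parts are $G(A\cap B_0)$ and $G(A)-G(A\cap B_0)$. Both have seminorm at most $2b$ on $\mathcal C$.

Call a member of $\mathcal B$ *light* if some split puts it in a part of size at most $s/2$. By induction, every light $B$ has $\|g(B)\|\le2b\,\kappa(s/2)$. Any two distinct members are separated by the split of one of them, so at most one member is not light. For that member $B$, the value $g(B)$ equals $G(B)$ minus at most $s-1$ light terms. In all cases,
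$$\|g(B)\|\le2s\,\kappa(s/2)\,b=2s^{\log s}\,b\le\kappa(s)\,b.\qquad∎$$

## 4 The algorithm for instances with a proposal distribution

In this section, $\mu$ and $\nu$ are arbitrary Gibbs distributions on $[q]^V$.

**Condition 16** (proposal distribution). Let $K\ge1$. A distribution $\pi$ is a *$K$-proposal* if, pointwise,
$$\mu+\nu\le K\pi\qquad\text{and}\qquad|\mu-\nu|\le Kd\,\pi+\xi$$
for some function $\xi\ge0$ with $\sum_\sigma\xi(\sigma)\le\varepsilon d/2000$.

Put $\gamma=\varepsilon/10$ and $T=\lceil2\cdot10^4K/\gamma^2\rceil$.

> **Algorithm for instances satisfying Condition 16**
>
> - Draw independent samples $X_1,\dots,X_T$, each within TV-distance $1/(100T)$ of $\pi$.
> - Compute $\hat\pi_i$ with $\pi(X_i)/\hat\pi_i\in[1-\gamma,1+\gamma]$.
> - Set $a_i=w_\mu(X_i)/\hat\pi_i$ and $b_i=w_\nu(X_i)/\hat\pi_i$. Let $A=\sum_ia_i$ and $B=\sum_ib_i$.
> - Return $\hat d=\frac12\sum_i|a_i/A-b_i/B|$, or $0$ if any denominator vanishes.

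**Theorem 17.** *If $\pi$ is a $K$-proposal, then $|\hat d-d|\le\varepsilon d$ with probability at least $0.9$.*

The proof uses the following averaging bound.

**Lemma 18.** *Let $D\ge0$, and let $g$ be a real function that vanishes outside the support of $\pi$. Suppose $\sum|g|\le2D$ and $|g|\le KD\pi+\xi$, where $\xi\geq0$ and $\sum\xi\le\gamma D/200$. For exact independent samples $X_i\sim\pi$, with probability at least $0.98$,*
$$\left|\frac1T\sum_{i=1}^T\frac{g(X_i)}{\pi(X_i)}-\sum_\sigma g(\sigma)\right|\le\gamma D.$$

*Proof.* The case $D=0$ is trivial. Otherwise write $g=g_1+g_2$, where $g_1$ is $g$ clipped to $[-KD\pi,KD\pi]$, so that $|g_2|\le\xi$. The estimator for $g_1$ is unbiased and has variance at most
$$\frac1T\sum\frac{g_1^2}{\pi}\le\frac{2KD^2}T\le\left(\frac{\gamma D}{100}\right)^2.$$
The estimator for $g_2$ has expected absolute error at most $2\sum\xi\le\gamma D/100$. The total expected absolute error is at most $\gamma D/50$, and Markov's inequality finishes the proof. ∎

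*Proof of Theorem 17.* The samples can be coupled with exact samples so that all agree with probability at least $0.99$. We analyze exact samples. The output is unchanged if all $a_i$, or all $b_i$, are rescaled. So we may take
$$a_i=\frac{\mu(X_i)}{T\hat\pi_i},\qquad b_i=\frac{\nu(X_i)}{T\hat\pi_i}.$$

Apply Lemma 18 to $g=\mu$ with $D=1$, and to $g=\nu-\mu$ and $g=|\nu-\mu|$ with $D=d$. All three estimates hold with probability at least $0.94$. Replacing $\pi(X_i)$ by $\hat\pi_i$ multiplies each term by a factor in $[1-\gamma,1+\gamma]$. Therefore
$$|A-1|\le3\gamma,\qquad|B-A|\le4\gamma d,\qquad\Big|\sum_i|a_i-b_i|-2d\Big|\le4\gamma d.$$
In particular, $A,B>0$. Since
$$A\left(\frac{a_i}A-\frac{b_i}B\right)=(a_i-b_i)+\frac{b_i}B(B-A),$$
the quantity $2A\hat d$ differs from $\sum_i|a_i-b_i|$ by at most $|B-A|$. Hence $|A\hat d-d|\le4\gamma d$, and
$$|\hat d-d|\le\frac{7\gamma}{1-3\gamma}\,d\le\varepsilon d.\qquad∎$$

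## 5 Proofs of algorithmic results

By repeating queries and taking medians, we may assume that all oracle answers are correct, except with total probability $0.01$. Conditional counting yields approximate samples from any feasible $\mu^\tau$ by drawing the spins one at a time [JVV86].

### 5.1 The algorithm for ferromagnetic systems (Proof of Theorem 6)

Set $M=(2qn)^2$. The next lemma provides the proposal.

**Lemma 19.** *Under the assumptions of Theorem 6, there is a $Q\ge1$ of the stated size such that, for every $\sigma$,*
$$|\mu(\sigma)-\nu(\sigma)|\le4Qd\sum_\tau M^{-|\tau|}\big(\mu^\tau(\sigma)+\nu^\tau(\sigma)\big),\tag{7}$$
*where the sum ranges over all pinnings.*

*Proof of Theorem 6.* Let $m$ be the least integer with $(4qn)^m\ge16000\,Q/\varepsilon$. There are at most $(qn)^j$ pinnings of size $j$, and hence $O(nQ/\varepsilon)$ pinnings of size at most $m$. Query both oracles on all of them. List the distributions $\mu^\tau$ and $\nu^\tau$ for which the pinning is feasible. Let $P$ be the length of this list, and let $\pi$ be its average.

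Let $\xi$ be the part of the right side of (7) with $|\tau|>m$. Then
$$\sum_\sigma\xi(\sigma)\le8Qd\sum_{j>m}(4qn)^{-j}\le8Qd\,(4qn)^{-m}\le\frac{\varepsilon d}{2000}.$$
The remaining part is at most $4QPd\,\pi$. The empty pinning gives $\mu+\nu\le P\pi$. Thus $\pi$ is a $K$-proposal with $K=4QP$.

To sample from $\pi$, pick a uniformly random member of the list and sample from it. To evaluate $\pi$, note that $P\pi(\sigma)$ is the sum of the terms $w_\mu(\sigma)/Z_\mu^\tau$ and $w_\nu(\sigma)/Z_\nu^\tau$ over the listed pinnings that agree with $\sigma$. These terms are nonnegative, so queries with accuracy $\gamma$ suffice. Theorem 17 completes the proof. ∎

*Proof of Lemma 19.* By symmetry, it is enough to consider $\sigma$ with $\mu(\sigma)>\nu(\sigma)$.

**Encoding by sets.** At each vertex, relabel the spins as $1<\dots<q$ according to the order for $\mu$. Encode a configuration $\sigma$ by
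$$x(\sigma)=\{(v,j)\in V\times[q-1]:\sigma_v>j\}.$$
This is a lattice embedding, so $\mu$ becomes a log-supermodular distribution on a ground set of size at most $M$. Each indicator $\mathbf 1[\sigma_v=c]$ is an affine function of $x$ with integer coefficients. So any function of $k$ spins is a polynomial of degree at most $k$.

Write $\psi(\sigma)$ for $\psi(x(\sigma))$. If $R$ attains this minimum, let $\tau$ be the restriction of $\sigma$ to the vertices occurring in $R$. Then $|\tau|\le|R|$ and $Z_\mu^\tau/Z_\mu\le\mu[x_R]$. Therefore
$$\frac{\mu(\sigma)}{\psi(\sigma)}\le\sum_\tau M^{-|\tau|}\mu^\tau(\sigma).\tag{8}$$

**The likelihood ratio as a polynomial.** Let $\alpha_1,\dots,\alpha_r$ be the positive values taken by the factors. Let $z(\sigma)$ count the factors of $\nu$ that vanish at $\sigma$. Let $v_t(\sigma)$ be the number of factors of $\nu$ with value $\alpha_t$ at $\sigma$, minus the corresponding number for $\mu$. With $s=r+2$, the map
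$$f=(1,z,v_1,\dots,v_r)\in\mathbb Z^s$$
has degree at most $k$, and its entries have absolute value at most $N$. Define a seminorm on $\mathbb Z^s$ by
$$\|(a,z,v)\|=\min\{1,\ |z|+|\ell(a,v)|\},\qquad\ell(a,v)=a\ln\frac{Z_\mu}{Z_\nu}+\sum_tv_t\ln\alpha_t.$$

On the support of $\mu$, the ratio $\nu/\mu$ equals $0$ if $z\ge1$, and equals $e^{\ell(1,v)}$ if $z=0$. We have $|1-e^\ell|\ge\frac12\min\{1,|\ell|\}$ for all real $\ell$, and $1-e^\ell\le\min\{1,|\ell|\}$ for $\ell\le0$. These give
$$\mathbf E_\mu\|f\|\le4d,\qquad\mu(\sigma)-\nu(\sigma)\le\mu(\sigma)\|f(\sigma)\|.$$
In view of (8), it remains to prove
$$\psi(\sigma)\,\|f(\sigma)\|\le Q\,\mathbf E_\mu\|f\|.\tag{9}$$
Theorem 8(2) gives (9) with $Q=2^{O(\log^{k+1}n)}$.

**Few distinct weights.** For the other bound on $Q$, assume $\|f(\sigma)\|>0$. Put
$$\beta=s(sN)^s,\qquad\theta=\|f(\sigma)\|/\beta.$$
Let $Y\subseteq\mathbb Q^s$ be the span of the values of $f$ that have seminorm less than $\theta$. Choose a basis $u_1,\dots,u_j$ of $Y$ among these values.

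We claim that $f(\sigma)\notin Y$. Otherwise, Cramer's rule on a nonsingular $j\times j$ minor gives integers $\Delta\ne0$ and $\Delta_i$, with $|\Delta_i|\le(sN)^s$, such that $\Delta f(\sigma)=\sum_i\Delta_iu_i$. Our seminorm does not decrease under multiplication by a nonzero integer. Hence
$$\|f(\sigma)\|\le\|\Delta f(\sigma)\|\le\sum_i|\Delta_i|\,\|u_i\|<\beta\theta=\|f(\sigma)\|,$$
a contradiction.

The polynomial $f\bmod Y$, with values in $\mathbb Q^s/Y$, is therefore nonzero at $\sigma$. It vanishes wherever $\|f\|<\theta$. Theorem 8(1) and Markov's inequality give
$$\psi(\sigma)\le M^C\mu(\|f\|\ge\theta)\le M^C\,\mathbf E_\mu\|f\|/\theta.$$
This is (9) with $Q=M^C\beta$, which is $N^{O(r)}$ because $r\le q^kN$. ∎

*Proof of Corollary 9.* Let $D=\mu(f\ne0)$ and $g(\sigma)=\mu(\sigma)\mathbf 1[f(\sigma)\ne0]$. With the encoding above, Theorem 8(1) and (8) give
$$g\le M^CD\sum_\tau M^{-|\tau|}\mu^\tau.$$
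Construct $\pi$ as in the proof of Theorem 6, with $\nu=\mu$ and $Q=M^C$. The same tail estimate verifies the hypotheses of Lemma 18. So the average of $g(X_i)/\pi(X_i)$ is within $\gamma D$ of $D$ with probability at least $0.98$. The terms are nonnegative, and the oracle approximates each with relative error $\gamma$. ∎

### 5.2 The algorithm for conservative languages (first reduction in Theorem 2)

We use the following structural results.

**Proposition 20** ([CDG+15]). *Let $\mathcal F$ be conservative.*

1. *If $\mathcal F$ is weakly log-supermodular, then every spin system over $\mathcal F$ satisfies Condition 4. For each finite sublanguage, whether $Z>0$ can be decided in polynomial time.*
2. *Otherwise, there are spins $a,b$ and a finite set of unary and binary functions in $\langle\mathcal F\rangle$ whose restrictions to $\{a,b\}$ form a language $\mathcal H$ with $\#\mathrm{SAT}\le_{\rm AP}\#\mathrm{CSP}(\mathcal H)$.*

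Part 1 follows from Theorem 34 and the construction of total orders in Section 6 of [CDG+15], which build on the algorithms of [KZ13] and [CCJ08]. The orders there are defined on the feasible spins of each vertex, and any extension to $[q]$ will do. Part 2 is Lemma 9 and the proof of Theorem 10 in the same paper.

**The weakly log-supermodular case.** Let $\mathcal G'$ be $\mathcal G$ together with the indicator functions of single spins. An oracle for $\#\mathrm{CSP}(\mathcal G')$ provides conditional counting for both inputs. Both inputs satisfy Condition 4, and $k$ and $r$ are bounded in terms of $\mathcal G$. So Theorem 6 gives a polynomial-time reduction.

**The remaining case.** Take an instance over the language $\mathcal H$ of Proposition 20. Replace each factor by its defining product over $\mathcal F$, with fresh summed-out vertices. Restrict each original vertex to $\{a,b\}$ by a unary factor. This preserves the partition function.

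Let $\mathcal G'$ contain the finitely many functions used in this construction and the indicators of single spins. Then $\#\mathrm{SAT}\le_{\rm AP}\#\mathrm{CSP}(\mathcal G')$. It remains to show that $\mathrm{TV}(\mathcal G)\le_{\rm AP}\#\mathrm{SAT}$. Define
$$h(\sigma)=\sum_{\sigma'}\big|w_\mu(\sigma)w_\nu(\sigma')-w_\nu(\sigma)w_\mu(\sigma')\big|,\qquad H=\sum_\sigma h(\sigma).$$
The triangle inequality gives
$$h(\sigma)\ge Z_\mu Z_\nu\,|\mu(\sigma)-\nu(\sigma)|,\qquad H\le4Z_\mu Z_\nu\,d.$$
If $H=0$, then $d=0$. Otherwise $\pi=\frac13(\mu+\nu+h/H)$ is a $12$-proposal with $\xi=0$.

After clearing denominators, the sums of $w_\mu$, $w_\nu$ and $h$ over the extensions of a pinning are #P functions. Every #P function AP-reduces to #SAT [DGGJ04]. So the oracle lets us test whether $H=0$, sample from $\pi$ and approximate $\pi(\sigma)$. Theorem 17 completes the reduction. ∎

## 6 Proofs of hardness results

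We prove the second reduction in Theorem 2, with the language $\mathcal G'$ from Section 5.2. Problem 1 requires positive partition functions, so the reduction must query only feasible pinnings.

**Lemma 21.** *Consider spin systems over $\mathcal G'$, each given with a set $V_0\subseteq V$. Suppose that, in polynomial time, one can decide the feasibility of any pinning within $V_0$ and compute $Z^\tau$ for any $\tau\in[q]^{V_0}$. Then approximating $Z$ for these systems AP-reduces to $\mathrm{TV}(\mathcal G')$.*

*Proof.* If the empty pinning is infeasible, return $0$. Otherwise pin the vertices of $V_0$ one at a time. Let $\tau$ be the current pinning, and let $\tau'$ be a feasible extension to the next vertex. Both $\mu^\tau$ and $\mu^{\tau'}$ are Gibbs distributions over $\mathcal G'$, and the second is a conditioning of the first. Hence
$$d_{\rm TV}(\mu^\tau,\mu^{\tau'})=1-Z^{\tau'}/Z^\tau.$$

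An oracle call with accuracy $\delta=\varepsilon/(10qn)$ estimates this ratio with additive error at most $\delta$. Continue with the feasible extension whose estimate is largest. The ratios sum to one, so the chosen ratio is at least $1/q-2\delta\ge1/(2q)$. It is therefore known with relative error at most $\varepsilon/(5n)$. Once $V_0$ is fully pinned, divide $Z^\tau$ by the product of the chosen estimates. The result approximates $Z$ with relative error $\varepsilon$. ∎

If $\mathcal F$ is weakly log-supermodular, apply Lemma 21 with $V_0=V$. Proposition 20(1) supplies the feasibility test, and $Z^\tau=w(\tau)$ for full pinnings. This gives $\#\mathrm{CSP}(\mathcal G)\le_{\rm AP}\mathrm{TV}(\mathcal G')$.

Otherwise, apply Lemma 21 to the systems built from instances over $\mathcal H$ in Section 5.2, with $V_0$ the set of original vertices. The functions in $\mathcal H$ have two spins and arity at most two, so feasibility is an instance of 2-SAT. When $V_0$ is fully pinned, $Z^\tau$ is a product of values of these functions. Therefore
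$$\#\mathrm{CSP}(\mathcal G)\le_{\rm AP}\#\mathrm{SAT}\le_{\rm AP}\#\mathrm{CSP}(\mathcal H)\le_{\rm AP}\mathrm{TV}(\mathcal G').$$
This completes the proof of Theorem 2. ∎
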